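\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\fr}{\mathfrak r}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{A Positivity Criterion for the Controllability of Forward Stochastic Parabolic Systems with Bounded Measurable First-Order Coupling}}
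\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systems of $n$ forward stochastic reaction--convection--diffusion equations, with localized drift controls in the first $n-1$ equations and controls in all the diffusion terms. The lower-order coefficients are random and merely bounded, and the last equation is reached through a coupling operator of order one. We prove null and approximate controllability in every time when this operator maps one test function, supported in the control region, to a function that is nonnegative and has a positive lower bound on a ball. For regular control regions, a strict form of this condition is necessary and sufficient for a continuous coupling to give controllability for all choices of the other coefficients and under all small bounded perturbations. We also find the exact threshold for the size of these perturbations. For two equations, an interior control region and a positive zero-order coupling, the strict condition says that the convection field has a trapping region inside the control region. These results appear to be new for deterministic systems too. Under a nonlinear form of the condition, we prove global null controllability of semilinear stochastic systems whose couplings are globally Lipschitz functions of the state and its gradient.
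\end{abstract}

\section{Introduction and Main Results}

When a parabolic system has fewer controls than equations, the remaining equations must be driven through the coupling terms; see the survey \cite{survey}. For a coupling of order zero there is a simple sufficient condition. It is enough that the coupling coefficient keep a strict sign on an open part of the control region, and the other lower-order coefficients may then be arbitrary bounded functions \cite{GT}. Elgrou, Gregorio and Rhandi \cite{EGR} proved this for two forward stochastic equations with random coefficients, using diffusion controls as in \cite{TZ}. They assume that the first-order coupling $B_{21}$ vanishes, and they leave the case $B_{21}\neq0$ open \cite[Remark~1.1]{EGR}.

This case is not settled for deterministic systems either. Null controllability is known for constant or specially structured coefficients \cite{Gu,DL16}, for autonomous systems in one dimension \cite{Du}, and for smooth systems whose control region touches the boundary at a point where $B_{21}$ is transversal \cite{BCGT}. Spectral tests for autonomous systems are studied in \cite{Ol14,Ol26}. Duprez and Lissy \cite{DL18} proved null controllability under an algebraic condition involving the potential of the uncontrolled equation, for coefficients with about $N^2$ derivatives in dimension $N$. They also showed that controllability can fail although $B_{21}\neq0$ in the control region, and they asked for a reasonable necessary and sufficient condition on the coupling terms \cite[Remark~2]{DL18}. The positive results just quoted all use regularity of the coupling.

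We give a sufficient condition that involves only the coupling and needs no regularity of it. We then show that it answers the question of \cite{DL18} among conditions that, like the classical one, make no demand on the other coefficients, provided that they are also stable under small bounded perturbations. Finally, we treat nonlinear couplings. For semilinear stochastic equations, the lack of compactness noted in \cite[Remark~2.5]{TZ} was overcome in the scalar case by a contraction argument \cite{HLP,ZXL}. That argument treats the nonlinearity as a perturbation, whereas here the nonlinearity is what transmits the control.

Let $G\subset\R^N$, $N\geq1$, be a bounded connected open set with $C^4$ boundary $\Gamma$ and outward normal $\nu$. For $T>0$, put $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. We write the control region as
\[
G_0=G\cap D\neq\emptyset,\qquad D\subset\R^N\ \text{bounded and open}.
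\]
One may always take $D=G_0$, but $D$ is allowed to cross $\Gamma$. Let $W$ be a real Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. The subscript $\mathcal F$ indicates spaces of adapted processes, as in \cite{LZ}. We fix $n\geq2$ and set
\[
\cH_t=L^2_{\mathcal F_t}(\Omega;L^2(G;\R^n)),\qquad
\mathcal U(s,t)=L^2_{\mathcal F}(s,t;L^2(G_0;\R^{n-1}))\times L^2_{\mathcal F}(s,t;L^2(G;\R^n)).
\]
For $1\le i\le n$, let $L_iy=\dv(\tau^i\nabla y)$. The symmetric matrices $\tau^i(t,x,\omega)$ satisfy $\tau^i\geq\tau_0\,\mathrm{Id}$ with $\tau_0>0$, and their norm in $L^\infty_{\mathcal F}(\Omega;C^1([0,T];W^{2,\infty}(G)))$ is at most $\tau_1$. We consider the following system for $Y=(y_1,\dots,y_n)$:
\begin{equation}\label{sys}
\begin{cases}
\displaystyle dy_i-L_iy_i\,dt=\Big[\xi_i+\sum_{j=1}^n(a_{ij}y_j+B_{ij}\cdot\nabla y_j)+\chi_{G_0}f_i\Big]dt+g_i\,dW(t)&\text{in }Q,\\
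Y=0\ \text{ on }\Sigma,\qquad Y(0)=Y_0\ \text{ in }G,
\end{cases}
\qquad f_n\equiv0.
\end{equation}
Here $Y_0\in\cH_0$, the source $\xi$ belongs to $L^2_{\mathcal F}(0,T;L^2(G;\R^n))$, and the control is $(f,g)\in\mathcal U(0,T)$. The coefficients $a_{ij}$ and $B_{ij}$ are adapted and essentially bounded. For $n=2$ this is the system of \cite{EGR}. We use two notions of controllability:
\begin{itemize}
\item \eqref{sys} is \emph{null controllable} if, for $\xi=0$ and every $Y_0$, some control gives $Y(T)=0$;
\item \eqref{sys} is \emph{approximately controllable} if, for all $\xi$ and $Y_0$, the reachable states $Y(T)$ are dense in $\cH_T$.
\end{itemize}
The adjoint system is
\begin{equation}\label{adj}
dh+\cA^*h\,dt=H\,dW(t)\ \text{ in }Q,\qquad h=0\ \text{ on }\Sigma,\qquad h(T)=h_T\in\cH_T,
\end{equation}
where
\[
(\cA^*h)_j=L_jh_j+\sum_{i=1}^n\big(a_{ij}h_i-\dv(h_iB_{ij})\big).
\]
Both systems have unique weak solutions, with $Y$ and $h$ in $L^2_{\mathcal F}(\Omega;C([0,T];L^2))\cap L^2_{\mathcal F}(0,T;H^1_0)$ and $H\in L^2_{\mathcal F}(0,T;L^2)$; see \cite{EGR,LZ}. It\^o's formula gives, for $s<t$,
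\begin{equation}\label{dual}
\E\langle Y(t),h(t)\rangle-\E\langle Y(s),h(s)\rangle
=\E\int_s^t\Big[\langle\xi,h\rangle+\sum_{j<n}\langle f_j,h_j\rangle_{L^2(G_0)}+\langle g,H\rangle\Big]dt',
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(G;\R^n)$.

For a vector function $\rho$, we write $\cJ\rho=(\rho_j,\nabla\rho_j)_j$. The \emph{coupling} of \eqref{sys} is the vector
\[
c=(a_{nj},B_{nj})_{j<n}\in\mathbb V:=(\R\times\R^N)^{n-1},
\]
and $\mathbb V$ carries the Euclidean norm. Our test functions are the elements of
\[
\mathcal D=\{\rho\in C^2(\overline G;\R^{n-1}):\ \supp\rho\subset D\}.
\]
They need not vanish on $\Gamma\cap D$.

\medskip
\noindent\textbf{Positivity condition.} There exist $\rho\in\mathcal D$ and a ball $\widetilde G_0\Subset G_0$ such that
\begin{equation}\label{P}
c\cdot\cJ\rho=\sum_{j<n}\big(a_{nj}\rho_j+B_{nj}\cdot\nabla\rho_j\big)\geq\chi_{\widetilde G_0}\qquad\text{a.e. in }Q\times\Omega.
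\end{equation}
Multiplying $\rho$ by a constant shows that any positive lower bound on $\widetilde G_0$ is enough. Unless stated otherwise, $C$ denotes a positive constant that depends only on $G,D,\widetilde G_0,n,\rho,\tau_0,\tau_1$. We put
\[
M=1+\max_{i,j}\|a_{ij}\|_\infty^{2/3}+\max_{i,j}\|B_{ij}\|_\infty^2 .
\]

\begin{thm}\label{thm1}
Assume \eqref{P}. Then \eqref{sys} is null and approximately controllable. More precisely, there is $C$ such that, whenever the right-hand side below is finite, some control gives $Y(T)=0$ and satisfies
\[
\|(f,g)\|_{\mathcal U(0,T)}\leq e^{CM}\Big(e^{C/T}\|Y_0\|_{\cH_0}+\int_0^Te^{C/(T-t)}\|\xi(t)\|_{\cH_t}\,dt\Big).
\]
\end{thm}

If the coefficients and the data are deterministic, taking expectations gives a deterministic control with $g=0$. So the theorem includes the deterministic problem with $n-1$ controls.

\begin{rmk}\label{rmkex}
Let $n=2$. Condition \eqref{P} holds in each of the following cases, in which $a_{21}$ and $B_{21}$ are merely bounded and $a_0,b_0>0$.
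\begin{enumerate}[(a)]
\item $B_{21}=0$ and $\pm a_{21}\geq a_0$ on a ball of $G_0$. Take for $\pm\rho$ a bump function. This contains the hypothesis of \cite{EGR}, although we do not recover the smaller powers of $\|a_{12}\|_\infty$ and $\|B_{12}\|_\infty$ in their cost estimate.
\item For a smooth open set $U\Subset G_0$, with $d=\dist(\cdot,\R^N\setminus U)$, one has $a_{21}\geq0$ in $U$ and $B_{21}\cdot\nabla d\geq b_0$ where $0<d<\delta$. Take $\rho=\zeta(d)$, with $\zeta$ smooth and nondecreasing, $\zeta=0$ near $0$, and $\zeta=1$ beyond a small value. The purely convective coupling $a_{21}=0$ is allowed.
\item $\pm B_{21}\cdot\nu(x_0)\geq b_0$ near a point $x_0\in\Gamma\cap D$, and $a_{21}$ is arbitrary. Take $\pm\rho=(\delta^2-|x-x_0|^2-\phi)_+^3$, where $\delta$ is small and $\phi>0$ is the first Dirichlet eigenfunction of $-\Delta$ in $G$. This is the geometry of \cite{BCGT}, without smoothness of the lower-order coefficients.
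\end{enumerate}
\end{rmk}

We turn to necessity. A \emph{constraint} is a map $x\mapsto\cK(x)$ from $\overline G$ to the nonempty compact convex subsets of $\mathbb V$, continuous for the Hausdorff distance. The simplest example is $\cK(x)=\{c_0(x)\}$ with $c_0$ continuous. Let $\fr(\cK)$ be the supremum of the numbers $\eps>0$ for which some $\rho\in\mathcal D\setminus\{0\}$ satisfies
\begin{equation}\label{Peps}
c\cdot\cJ\rho(x)\geq\eps\,|\cJ\rho(x)|\qquad\text{for all }x\in G\text{ and }c\in\cK(x).
\end{equation}
We set $\fr(\cK)=0$ if there is no such number. We say that a system \eqref{sys} is \emph{$\eps$-close to $\cK$} if $\dist(c(t,x,\omega),\cK(x))\leq\eps$ a.e. This puts no restriction on its other coefficients.

\begin{thm}\label{thm2}
Assume that $\partial D$ is of class $C^1$ and meets $\Gamma$ transversally or not at all. Let $\cK$ be a constraint.
\begin{enumerate}[(a)]
\item If $0\le\eps<\fr(\cK)$, every system that is $\eps$-close to $\cK$ is null and approximately controllable, for every $T>0$.
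\item If $\eps>\fr(\cK)$, some system that is $\eps$-close to $\cK$ is neither null nor approximately controllable, for any $T>0$. It can be chosen with $L_i=\Delta$ and with continuous coefficients that depend only on $x$.
\end{enumerate}
\end{thm}

Thus $\fr(\cK)$ is exactly the distance from $\cK$ to the couplings of uncontrollable systems. In the setting of the classical cascade condition, its positivity is a property of the flow of the convection field.

\begin{cor}\label{cor}
Let $n=2$, and let $G_0\Subset G$ have a $C^1$ boundary. Let $a$ and $B$ be continuous on $\overline G$, with $a>0$ on $\overline{G_0}$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item For some $\eps>0$, every system \eqref{sys} with $\|(a_{21},B_{21})-(a,B)\|_\infty\leq\eps$ is null controllable.
\item $B$ has a trapping region in $G_0$: there is a nonempty smooth open set $U\Subset G_0$, with outward normal $\nu_U$, such that $B\cdot\nu_U<0$ on $\partial U$.
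\end{enumerate}
\end{cor}

Our last result concerns the semilinear system
\begin{equation}\label{nl}
\begin{cases}
dy_i-L_iy_i\,dt=\big[F_i(t,x,\omega,\cJ Y)+\chi_{G_0}f_i\big]dt+\big[S_i(t,x,\omega,Y)+g_i\big]dW(t)&\text{in }Q,\\
Y=0\ \text{ on }\Sigma,\qquad Y(0)=Y_0\ \text{ in }G,
\end{cases}
\qquad f_n\equiv0.
\end{equation}
The maps $F$ and $S$ are progressively measurable. They are uniformly globally Lipschitz in their last argument, and vanish when it is zero.

\begin{thm}\label{thm3}
Assume that there exist $\rho\in\mathcal D$ and a ball $\widetilde G_0\Subset G_0$ such that, for a.e.\ $(t,x,\omega)$,
\begin{equation}\label{Pnl}
F_n\big(t,x,\omega,p+r(\cJ\rho(x),0)\big)-F_n(t,x,\omega,p)\geq r\chi_{\widetilde G_0}(x)\qquad\text{for all }p\in(\R\times\R^N)^n,\ r\geq0 .
\end{equation}
Then, for every $T>0$ and $Y_0\in\cH_0$, some control steers the solution of \eqref{nl} to $Y(T)=0$ and satisfies
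\[
\|(f,g)\|_{\mathcal U(0,T)}\leq e^{C(1+1/T)}\|Y_0\|_{\cH_0}.
\]
Here $C$ also depends on the Lipschitz constants.
\end{thm}

For instance, let $n=2$ and let $(a,B)$ be continuous with $\fr(\{(a,B)\})>0$. Then \eqref{Pnl} holds for $F_2=ay_1+B\cdot\nabla y_1+R$ if the Lipschitz constant of $R$ in $(y_1,\nabla y_1)$ is less than $\fr(\{(a,B)\})$. It also holds if, on a ball of $G_0$, $F_2$ does not depend on $\nabla y_1$ and $\partial_{y_1}F_2\geq a_0>0$.

The next example shows that the hypothesis $B_{21}=0$ of \cite{EGR} cannot be replaced by smallness of $B_{21}$, even for two heat equations with $G_0=G$.
\begin{itemize}
\item Let $G$ be the unit disc, with polar coordinates $(r,\theta)$. Let $n=2$ and $L_i=\Delta$, and let all lower-order coefficients other than $a_{21}$ and $B_{21}$ vanish. Let $z_p$ be the first positive zero of the Bessel function $J_p$, and put $R(r)=J_p(z_pr)$. On $(0,1)$ the function $R$ is positive, and it first increases and then decreases. The function $w=rR'/R$ satisfies $rw'=p^2-z_p^2r^2-w^2$ and $w(0^+)=p$. Since $z_p/p\to1$, we have $w\geq p/2$ on $(0,3/4]$ for large integers $p$. Hence
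\[
\int_0^rR(s)s\,ds\leq\frac2p\,r^2R(r)\qquad\text{for }r\leq\tfrac34 .
\]
Put $a_{21}=1$ for $r<1/2$ and $a_{21}=-c_p$ for $r>1/2$, with $c_p$ chosen so that $\int_0^1a_{21}Rs\,ds=0$. Then $0<c_p\leq4/p$. Set
\[
B_{21}=b(r)\frac{x}{|x|},\qquad b(r)=\frac1{rR(r)}\int_0^ra_{21}R(s)s\,ds\geq0 .
\]
If $r\leq1/2$, or if $R(r)\geq R(1/2)$, the bound above gives $b(r)\leq1/p$. Otherwise $R$ decreases on $(r,1)$, and $b(r)=c_p(rR(r))^{-1}\int_r^1Rs\,ds\leq c_p$. So $\|B_{21}\|_\infty\leq4/p$. The function $k=e^{z_p^2t}R(r)\cos p\theta$ satisfies $k_t+\Delta k=0$ and $\dv(kB_{21})=a_{21}k$. Therefore $h=(0,k)$, $H=0$ solves \eqref{adj}. By \eqref{dual}, no control changes $\E\langle Y(T),h(T)\rangle$, and the system is neither null nor approximately controllable.
\end{itemize}

\begin{rmk}
Theorem \ref{thm2} is about classes of systems, and it does not decide the borderline case $\eps=\fr(\cK)$. An individual system can be controllable without \eqref{P}; this happens for constant coefficients with $n=2$, $B_{21}\neq0$ and $D\Subset G$ \cite{DL16}. We do not treat fewer than $n-1$ drift controls. We also keep the diffusion controls, which cannot in general be dropped even for one equation with multiplicative noise \cite{HL}.
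\end{rmk}

\begin{rmk}
The idea behind Theorem \ref{thm1} is the following. If $h_1,\dots,h_{n-1}$ and $H$ vanish in the control region, then $k=h_n$ solves the transport equations $\dv(kB_{nj})=a_{nj}k$ there. So does $|k|$, by renormalization (compare \cite{DiL}). Testing with $\rho$ gives $\int|k|\,c\cdot\cJ\rho=0$, and hence $k=0$ on $\widetilde G_0$. For null controllability this argument must be made quantitative. The difficulty is that the transport equations then hold only up to errors that are small in a Sobolev space of order $-2$, while $k$ has only one derivative.

Several other ingredients are adapted from earlier work. The passage from interpolation to observability follows \cite{Mi,PW}. The pathwise reduction in Section \ref{sec3} is a dual counterpart of the lifting of L\"u and Wang \cite{LW}, who treat a fixed deterministic generator. The separation argument for Theorem \ref{thm2} is modeled on Sullivan's duality \cite{Su}, and fitting a potential to an invisible solution is the idea of \cite{DL18}. The continuation argument for Theorem \ref{thm3} comes from Ekeland's inverse function theorem \cite{Ek11}.
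\end{rmk}

Section \ref{sec2} proves an interpolation inequality for the deterministic adjoint system. Section \ref{sec3} turns it into an observability inequality for \eqref{adj}. The main results are proved in Section \ref{sec4}.

\section{Carleman and Interpolation Estimates}\label{sec2}

In this section the coefficients are deterministic and satisfy the bounds above, as well as \eqref{P}. We work on an interval
\[
I=(s,s+\ell)\subset(0,T),\qquad 0<\ell\leq1/M,
\]
and $\Lambda$ denotes any positive quantity bounded by $e^{C/\ell}$. Constants, powers of $1/\ell$, and the norms $\|a_{ij}\|_\infty\leq\ell^{-3/2}$ and $\|B_{ij}\|_\infty\leq\ell^{-1/2}$ are all bounded in this way. The norm of $L^2(G)$ is written $\|\cdot\|$.

\subsection{Preliminary Tools}

If $h\in L^2(I;H_0^1)\cap H^1(I;H^{-1})$ solves $h_t+\cA^*h=R$, the energy identity and Gronwall's lemma give
\begin{equation}\label{energy}
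\|h\|_{C(\overline I;L^2)}+\|h\|_{L^2(I;H^1_0)}+\|h_t\|_{L^2(I;H^{-1})}\leq\Lambda\big(\|h(s+\ell)\|+\|R\|_{L^2(I;H^{-1})}\big).
\end{equation}
For $R=0$ they also give $\|h(t)\|\leq\Lambda\|h(t')\|$ whenever $s\le t\leq t'\le s+\ell$. From now on, a \emph{solution on $I$} means such a function with $R=0$.

We use the Carleman estimate of Imanuvilov and Yamamoto \cite{IY}. In the form below, with explicit dependence on the length of the interval, it is the deterministic case of \cite[Theorem~3.1]{BBEM}; see also \cite[Lemma~2.2]{EGR}. The principal coefficients enter its proof only through the bounds $\tau_0$ and $\tau_1$.

\begin{lm}\label{carl}
There exist a negative function $\sigma\in C(\overline G)$ and constants $C$ and $\lambda_0$, depending only on $G,\widetilde G_0,\tau_0,\tau_1$, with the following property. Let $\lambda\geq\lambda_0(\ell+\ell^2)$, $\gamma=[(t-s)(s+\ell-t)]^{-1}$ and $\theta=e^{\lambda\sigma\gamma}$. If $z\in L^2(I;H^1_0(G))$ solves $z_t+L_iz=F_0+\dv F$, with $F_0$ and $F$ square integrable, then
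\[
\iint_{I\times G}\theta^2(\lambda\gamma)^3z^2\leq C\Big[\iint_{I\times\widetilde G_0}\theta^2(\lambda\gamma)^3z^2+\iint_{I\times G}\theta^2\big(F_0^2+(\lambda\gamma)^2|F|^2\big)\Big].
\]
\end{lm}

\begin{lm}\label{full}
Every solution $h$ on $I$ satisfies $\|h(s)\|\leq\Lambda\|h\|_{L^2(I\times\widetilde G_0)}$.
\end{lm}

\begin{proof}
Apply Lemma \ref{carl} to each component with $\lambda=C_1\ell$, and add the results. Since $\lambda\gamma\geq4C_1/\ell\geq4C_1M$, the lower-order terms are absorbed when $C_1$ is large. The weight $\theta^2(\lambda\gamma)^3$ is at most $C$ everywhere, and at least $\Lambda^{-1}$ on the middle third of $I$. We conclude with $\|h(s)\|\leq\Lambda\|h(t)\|$.
\end{proof}

\subsection{Main Interpolation Inequality}

The next estimate removes the last component from the observation. Put
\[
\cN=\Big(\sum_{j<n}\iint_{I\times G_0}h_j^2\Big)^{1/2},\qquad\alpha=\frac{2}{5(N+4)} .
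\]

\begin{thm}\label{interp}
Every solution $h$ on $I$ satisfies
\[
\|h(s)\|\leq e^{C/\ell}\,\cN^{\alpha}\,\|h(s+\ell)\|^{1-\alpha}.
\]
\end{thm}

\begin{proof}
We may assume that $s=0$ and $\|h(\ell)\|=1$. All the norms on the left of \eqref{energy} are then at most $\Lambda$. Write $k=h_n$, and extend it by zero outside $I\times G$.

\smallskip
\noindent\textbf{Step 1. Cut-off functions.}
Put $I'=(\ell/3,2\ell/3)$ and $I''=(\ell/4,3\ell/4)$. Let $S=\supp\rho$, and fix $d_0>0$ such that the closed $d_0$-neighborhood $S'$ of $S$ lies in $D$. Choose
\[
\zeta\in C_c^\infty(I''),\quad\zeta=1\text{ on }I',\qquad\qquad
\vartheta\in C_c^\infty(I\times D),\quad\vartheta=1\text{ on }[\ell/8,7\ell/8]\times S',
\]
with values in $[0,1]$ and first derivatives bounded by $\Lambda$. Let
\[
0<\eta\leq\eta_0:=\min\big\{\ell/8,\ d_0,\ \dist(\widetilde G_0,\Gamma)/2\big\}.
\]
Choose $\pi_\eta\in C_c^\infty(G;[0,1])$, equal to $1$ where $\dist(x,\Gamma)\geq2\eta$, with $|\nabla^m\pi_\eta|\leq C\eta^{-m}$ for $m=1,2$. Let $m_\eta(t,x)=\eta^{-N-2}m_1(t/\eta^2,x/\eta)$, where $m_1\geq0$ is smooth, has integral $1$, and is supported in the unit ball. Finally, define
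\[
b=\beta(k/\eta),\qquad\beta(r)=\max\{-1,\min\{1,r\}\}.
\]
Then $|b|\leq1$ and $\eta\nabla b=\chi_{\{|k|<\eta\}}\nabla k$.

\smallskip
\noindent\textbf{Step 2. The energy of $k$ near its zero set.}
We claim that
\begin{equation}\label{trunc}
\eta\,\|\vartheta\nabla b\|_{L^2(I\times G)}\leq\Lambda(\eta^{1/2}+\cN).
\end{equation}
The last equation of the system is $k_t+L_nk+F_0-\dv F=0$, where $F_0=\sum_ia_{in}h_i$ and $F=\sum_ih_iB_{in}$. Test it with $\eta\vartheta^2b\in L^2(I;H_0^1(G))$. With $\Theta(r)=\int_0^r\eta\beta(r'/\eta)\,dr'$, we obtain
\begin{align*}
\eta^2\iint\vartheta^2\,\tau^n\nabla b\cdot\nabla b
={}&-\iint\partial_t(\vartheta^2)\,\Theta(k)+\eta\iint b\,\big[(F-\tau^n\nabla k)\cdot\nabla(\vartheta^2)+\vartheta^2F_0\big]\\
&+\eta\iint\vartheta^2F\cdot\nabla b .
\end{align*}
Since $0\leq\Theta(k)\leq\eta|k|$, the first two terms on the right are at most $\Lambda\eta$. Where $\nabla b\neq0$ we have $|k|<\eta$, so that $|F|\leq\Lambda(\eta+\sum_{j<n}|h_j|)$. As $\vartheta$ is supported in $I\times D$, the last term is at most
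\[
\frac{\tau_0}2\,\eta^2\iint\vartheta^2|\nabla b|^2+\Lambda(\eta^2+\cN^2).
\]
This proves \eqref{trunc}.

\smallskip
\noindent\textbf{Step 3. Testing the observed equations with a smoothed sign of $k$.}
Put
\[
\psi=\zeta\,\pi_\eta\,(m_\eta*b),\qquad\varphi_j=\rho_j\psi\quad(j<n).
\]
Each $\varphi_j$ belongs to $C_c^2(I\times G_0)$. Since $|b|\leq1$,
\[
|\varphi_j|+|\partial_t\varphi_j|+|\nabla\varphi_j|+|\nabla^2\varphi_j|\leq\Lambda\eta^{-2}.
\]
Testing the $j$-th equation with $\varphi_j$ gives
\[
\iint h_j\,(-\partial_t\varphi_j+L_j\varphi_j)+\sum_{i=1}^n\iint h_i\,(a_{ij}\varphi_j+B_{ij}\cdot\nabla\varphi_j)=0 .
\]
We sum over $j<n$ and isolate the terms with $i=n$. With $q=c\cdot\cJ\rho$ and $V=\sum_{j<n}\rho_jB_{nj}$, this yields
\begin{equation}\label{test}
\Big|\iint q\,k\,\psi+\iint k\,V\cdot\nabla\psi\Big|\leq\Lambda\eta^{-2}\cN .
\end{equation}
The functions $q$ and $V$ are bounded by $\Lambda$ and vanish for $x\notin S$. Moreover $q\geq\chi_{\widetilde G_0}$ by \eqref{P}.

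\smallskip
\noindent\textbf{Step 4. Estimates of the two integrals.}
For $e=(e_0,e')\in\supp m_\eta$, write $k^e=k(\cdot-e)$ and $b^e=b(\cdot-e)$. We have
\begin{equation}\label{transl}
\|k-k^e\|_{L^2(I''\times\R^N)}\leq\Lambda\eta .
\end{equation}
Indeed, the translation in space contributes at most $|e'|\,\|\nabla k\|_{L^2(I\times G)}$. For the translation in time, the inequality $\|u\|^2\leq\|u\|_{H^{-1}}\|u\|_{H^1_0}$ bounds the square of the contribution by $2|e_0|\,\|k_t\|_{L^2(I;H^{-1})}\|k\|_{L^2(I;H^1_0)}$. Since $|e'|\leq\eta$ and $|e_0|\leq\eta^2$, \eqref{transl} follows.

From $k^eb^e\geq|k^e|-\eta$ we get the pointwise inequality
\[
k\,b^e\geq|k|-\eta-2|k-k^e|.
\]
Multiply it by $q\zeta\pi_\eta\geq0$, integrate, and average against $m_\eta(e)\,de$. By \eqref{transl},
\begin{equation}\label{main}
\iint q\,k\,\psi\geq\iint_{I'\times\widetilde G_0}|k|-\Lambda\eta .
\end{equation}

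Next, $|k^e|<\eta$ wherever $\nabla b^e\neq0$. Therefore
\[
|k|\,|\nabla b^e|\leq(\eta+|k-k^e|)\,|\nabla b^e| .
\]
The function $\vartheta$ equals $1$ on $(I''\times S)-e$. By the Cauchy--Schwarz inequality, \eqref{transl} and \eqref{trunc},
\[
\iint_{I''\times S}|k|\,|\nabla b^e|\leq\Lambda\eta\,\|\vartheta\nabla b\|_{L^2(I\times G)}\leq\Lambda(\eta^{1/2}+\cN).
\]
With $d=\dist(\cdot,\Gamma)$, Hardy's inequality gives
\[
\iint|k|\,|\nabla\pi_\eta|\leq C\iint_{\{d<2\eta\}}\frac{|k|}{d}\leq C\eta^{1/2}\|\nabla k\|_{L^2(I\times G)}\leq\Lambda\eta^{1/2}.
\]
Since $|\nabla\psi|\leq\zeta\,(|\nabla\pi_\eta|+m_\eta*|\nabla b|)$, the last two estimates show that
\begin{equation}\label{err}
\Big|\iint k\,V\cdot\nabla\psi\Big|\leq\Lambda(\eta^{1/2}+\cN).
\end{equation}

\smallskip
\noindent\textbf{Step 5. Conclusion.}
By \eqref{test}, \eqref{main} and \eqref{err},
\[
\|k\|_{L^1(I'\times\widetilde G_0)}\leq\Lambda(\eta^{1/2}+\eta^{-2}\cN)\qquad\text{for }0<\eta\leq\eta_0 .
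\]
This remains true for $\eta>\eta_0$, because the left-hand side and $\eta_0^{-1}$ are both at most $\Lambda$. Taking $\eta=\cN^{2/5}$, or letting $\eta\to0$ if $\cN=0$, we obtain
\[
\|k\|_{L^1(I'\times\widetilde G_0)}\leq\Lambda\cN^{1/5}.
\]
The embedding of $L^\infty(I;L^2)\cap L^2(I;H^1_0)$ into $L^{2+4/N}(I\times G)$ bounds $k$ by $\Lambda$ in the latter space. H\"older's inequality then gives $\|k\|_{L^2(I'\times\widetilde G_0)}\leq\Lambda\cN^\alpha$. Also $\cN\leq\Lambda\cN^\alpha$, since $\cN\le\Lambda$. Finally, Lemma \ref{full} on $I'$ yields
\[
\|h(0)\|\leq\Lambda\|h(\ell/3)\|\leq\Lambda\|h\|_{L^2(I'\times\widetilde G_0)}\leq\Lambda\cN^\alpha .\qedhere
\]
\end{proof}

\section{Observability Results}\label{sec3}

We begin with the deterministic system, in the setting of Section \ref{sec2}.

\begin{prop}\label{detobs}
Every solution $h$ on $I$ satisfies $\|h(s)\|\leq e^{C/\ell}\cN$.
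\end{prop}

\begin{proof}
Put $r=1-\alpha/2$, $t_j=s+\ell(1-r^j)$, $\ell_j=t_{j+1}-t_j=\ell(1-r)r^j$ and $x_j=\|h(t_j)\|$. Theorem \ref{interp} on $(t_j,t_{j+1})$ gives $x_j\leq e^{C/\ell_j}\cN^\alpha x_{j+1}^{1-\alpha}$. By induction,
\[
x_0\leq\exp\Big(C\sum_{j<J}\frac{(1-\alpha)^j}{\ell_j}\Big)\,\cN^{\,1-(1-\alpha)^J}\,x_J^{(1-\alpha)^J}.
\]
The sum is at most $C/\ell$, because $1-\alpha<r$. The sequence $(x_J)$ is bounded, so we may let $J\to\infty$.
\end{proof}

We now return to random coefficients.

\begin{prop}\label{obs}
Assume \eqref{P}, and let $0\leq s<t\leq T$. Every solution $(h,H)$ of \eqref{adj} on $[s,t]$ satisfies
\[
\|h(s)\|_{\cH_s}\leq\exp\Big(CM+\frac{C}{t-s}\Big)\,\big\|\big((h_j|_{G_0})_{j<n},H\big)\big\|_{\mathcal U(s,t)} .
\]
\end{prop}

\begin{proof}
Let $\ell=\min\{t-s,1/M\}$ and $I=(s,s+\ell)$. Let $Z$ solve $dZ=\Delta Z\,dt+H\,dW$ with Dirichlet conditions and $Z(s)=0$. By It\^o's formula,
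\begin{equation}\label{Z}
\E\|Z\|^2_{L^2(I;H^1_0)}\leq C\,\E\int_I\|H\|^2 .
\end{equation}
The stochastic integrals cancel in $u=h-Z$. For almost every $\omega$, the coefficients satisfy the hypotheses of Section \ref{sec2}, and
\[
u_t+\cA^*u=R:=-(\cA^*+\Delta)Z,\qquad\|R\|_{L^2(I;H^{-1})}\leq\Lambda\|Z\|_{L^2(I;H_0^1)} .
\]
Fix such an $\omega$. Let $v$ solve $v_t+\cA^*v=R$ with $v(s+\ell)=0$. By \eqref{energy}, $\|v\|_{C(\overline I;L^2)}\leq\Lambda\|Z\|_{L^2(I;H^1_0)}$. The function $h-Z-v$ is a solution on $I$, and its value at time $s$ is $h(s)-v(s)$. Proposition \ref{detobs} therefore gives
\[
\|h(s)\|^2\leq\Lambda\Big(\sum_{j<n}\iint_{I\times G_0}h_j^2+\|Z\|^2_{L^2(I;H^1_0)}\Big).
\]
The constant is deterministic, and $v$ no longer appears. We take expectations and use \eqref{Z}, together with $1/\ell\leq M+1/(t-s)$.
\end{proof}

\section{Proofs of the Main Controllability Results}\label{sec4}

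\subsection{Linear Systems}

\begin{proof}[Proof of Theorem \ref{thm1}]
Consider the subspace of $\mathcal U(0,T)$ formed by the observations $((h_j|_{G_0})_{j<n},H)$ of the solutions of \eqref{adj}. On it, define a linear functional by the value
\[
-\E\langle Y_0,h(0)\rangle-\E\int_0^T\langle\xi,h\rangle\,dt .
\]
Apply Proposition \ref{obs} on each interval $[t,T]$. It shows that the functional is well defined, and that its norm is at most the right-hand side of the estimate in the theorem. By the Hahn--Banach and Riesz theorems, it is represented by some $(f,g)\in\mathcal U(0,T)$ with the same norm. Then \eqref{dual} gives $\E\langle Y(T),h_T\rangle=0$ for all $h_T\in\cH_T$, so $Y(T)=0$.

For approximate controllability, linearity allows us to take $Y_0=0$ and $\xi=0$. If $h_T$ is orthogonal to all reachable states, then \eqref{dual} shows that the observation of $(h,H)$ vanishes. By Proposition \ref{obs}, $h(s)=0$ for every $s<T$. Hence $h_T=0$ by continuity.
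\end{proof}

The same argument applies on any interval $(s,t)\subset(0,T)$. For $\xi=0$, every $X\in\cH_s$ can thus be steered to zero at time $t$ by a control of norm at most
\begin{equation}\label{cost}
\exp\Big(CM+\frac C{t-s}\Big)\|X\|_{\cH_s}.
\end{equation}

\subsection{Necessity of the Positivity Condition}

\begin{proof}[Proof of Theorem \ref{thm2}]
For (a), choose $\eps'>\eps$ and $\rho\neq0$ that satisfy \eqref{Peps} with $\eps'$. The coupling of a system that is $\eps$-close to $\cK$ satisfies $c\cdot\cJ\rho\geq(\eps'-\eps)|\cJ\rho|$. A multiple of $\rho$ then satisfies \eqref{P}, and Theorem \ref{thm1} applies.

We prove (b). Let $\eps>\fr(\cK)$ and $X=\overline G\cap\overline D$. Let $\phi>0$ be the first Dirichlet eigenfunction, so that $-\Delta\phi=\lambda_1\phi$. It belongs to $C^3(\overline G)$, and $\nabla\phi=-|\nabla\phi|\nu\neq0$ on $\Gamma$. For $w\in\mathbb V$, let $\Pi_xw$ be the point of $\cK(x)$ nearest to $w$. It depends continuously on $x$.

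\smallskip
\noindent\textbf{Step 1. A separation argument.}
Let $\mathcal T$ be the space of families $v=(v_j)_{j<n}$ of $C^1$ vector fields on $\overline G$ that are tangent to $\Gamma$. Since $v_j\cdot\nabla\phi$ is of class $C^1$ and vanishes on $\Gamma$,
\[
\mathcal Lv:=\big(\phi^{-1}\dv(\phi v_j),\,v_j\big)_{j<n}\in C(\overline G;\mathbb V).
\]
Let $\mathcal P$ be the set of $w\in C(\overline G;\mathbb V)$ for which some positive $\kappa\in C(\overline G)$ satisfies
\[
\dist\big(w(x)/\kappa(x),\cK(x)\big)<\eps\qquad\text{for all }x\in X.
\]
This is a nonempty open cone. It is convex, because $(w+w')/(\kappa+\kappa')$ is pointwise a convex combination of $w/\kappa$ and $w'/\kappa'$. We claim that
\begin{equation}\label{meet}
\mathcal L\mathcal T\cap\mathcal P\neq\emptyset .
\end{equation}

Suppose not. By the Hahn--Banach theorem, there is a nonzero $\mathbb V$-valued measure $\mu=(\mu_j^0,\mu_j^1)_{j<n}$ on $\overline G$ that vanishes on $\mathcal L\mathcal T$ and is positive on $\mathcal P$. It is supported in $X$, since adding a function that vanishes on $X$ preserves $\mathcal P$. Write $\mu=e\,|\mu|$ with $|e|=1$. For $w,w'\in\mathbb V$ with $|w'|<1$, and for every positive continuous $\kappa$, the function $\kappa(x)(\Pi_xw-\eps w')$ belongs to $\mathcal P$. Hence $(\Pi_xw-\eps w')\cdot e(x)\geq0$ for $|\mu|$-a.e.\ $x$. Letting $w$ and $w'$ range over countable dense sets, we find that
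\begin{equation}\label{sep}
c\cdot e(x)\geq\eps\quad\text{for all }c\in\cK(x),\qquad\text{for }|\mu|\text{-a.e. }x .
\end{equation}
In Steps 2 and 3 we deduce that $\fr(\cK)\geq\eps$, which is a contradiction.

\smallskip
\noindent\textbf{Step 2. The case $\mu|_G\neq0$.}
Take $v_j=w_j/\phi$ with $w_j\in C^1_c(G;\R^N)$. The identity $\mu(\mathcal Lv)=0$ says that the Radon measure $\rho=(\phi^{-1}\mu_j^0)_{j<n}$ on $G$ satisfies
\[
\cJ\rho=\phi^{-1}\mu\qquad\text{in the sense of distributions in }G.
\]
In particular $\rho\neq0$. We now smooth it and move its support into $D$.

By transversality and a partition of unity, there is a field $\Xi\in C_c^\infty(\R^N;\R^N)$ with $\Xi\cdot\nu<0$ on $\Gamma$ and $\Xi\cdot\nu_D>0$ on $\partial D$. Here $\nu_D$ is the outward normal of $D$; at a point of $\Gamma\cap\partial D$ one can use the vector $\nu_D-\nu$. For small $s>0$, the diffeomorphism $\Phi_s=\mathrm{Id}+s\,\Xi$ satisfies
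\[
\Phi_s(\overline G)\subset G,\qquad\Phi_s(\overline G\setminus D)\cap\overline D=\emptyset .
\]
Let $\rho^\delta=m_\delta*\rho$, where $m_\delta\geq0$ is now a mollifier in space of radius $\delta$. If $\delta\leq s$ is small enough in terms of $s$, then $\widetilde\rho=\rho^\delta\circ\Phi_s$ is defined on $\overline G$ and belongs to $\mathcal D$. It is nonzero for small $s$ and $\delta$, because each compact subset of $G$ lies in $\Phi_s(G)$ for small $s$.

Let $x\in G$, $x'=\Phi_s(x)$ and $c\in\cK(x)$. Then
\[
\cJ\rho^\delta(x')=\int m_\delta(x'-x'')\,\frac{e(x'')}{\phi(x'')}\,d|\mu|(x''),
\]
and only points with $|x''-x|\leq Cs$ contribute. By \eqref{sep} and the uniform continuity of $\cK$,
\[
c\cdot\cJ\rho^\delta(x')\geq(\eps-o(1))\int\frac{m_\delta(x'-x'')}{\phi(x'')}\,d|\mu|(x'')\geq(\eps-o(1))\,|\cJ\rho^\delta(x')|,
\]
where $o(1)\to0$ uniformly as $s\to0$. The chain rule gives $|\cJ\widetilde\rho(x)-\cJ\rho^\delta(x')|\leq Cs\,|\cJ\rho^\delta(x')|$. So $\widetilde\rho$ satisfies \eqref{Peps} with $\eps-o(1)$ in place of $\eps$, and $\fr(\cK)\geq\eps$.

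\smallskip
\noindent\textbf{Step 3. The case where $\mu$ is carried by $\Gamma$.}
For $v_j=u_j\phi\nabla\phi$ with $u_j\in C^1(\overline G)$, we have $\mathcal Lv=(2u_j|\nabla\phi|^2,0)_{j<n}$ on $\Gamma$. Hence $\mu_j^0=0$ for all $j$. Testing with arbitrary tangent fields then shows that each $\mu_j^1$ is normal to $\Gamma$. By \eqref{sep}, there are a point $x_0\in\Gamma\cap\overline D$ and a unit vector $p\in\R^{n-1}$ such that
\[
c\cdot(0,p_j\nu(x_0))_{j<n}\geq\eps\qquad\text{for all }c\in\cK(x_0).
\]
Let $0<\eps'<\eps$. By transversality, $x_0$ is a limit of points of $\Gamma\cap D$. So at some $x_1\in\Gamma\cap D$ the same inequality holds strictly with $\eps'$ in place of $\eps$. Put
\[
\varpi=\delta^2-|x-x_1|^2-\phi,\qquad\rho=p\,\varpi_+^3 .
\]
For small $\delta$, we have $\rho\in\mathcal D\setminus\{0\}$. On $\{\varpi>0\}$,
\[
\cJ\rho=\varpi^2\,(p_j\varpi,3p_j\nabla\varpi)_{j<n},\qquad\varpi\leq\delta^2,\qquad\nabla\varpi=|\nabla\phi(x_1)|\,\nu(x_1)+O(\delta).
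\]
Thus the direction of $\cJ\rho$ tends uniformly to $(0,p_j\nu(x_1))_{j<n}$ as $\delta\to0$, and \eqref{Peps} holds with $\eps'$ for small $\delta$. Again $\fr(\cK)\geq\eps$. This proves \eqref{meet}.

\smallskip
\noindent\textbf{Step 4. Construction of an uncontrollable system.}
Take $v\in\mathcal T$ with $\mathcal Lv\in\mathcal P$, and a corresponding function $\kappa$. By uniform approximation, we may assume that $\kappa$ is smooth on $\overline G$. Put
\[
k=\phi\kappa,\qquad c^0=(a^0_j,B^0_j)_{j<n}=\mathcal Lv/\kappa .
\]
Then
\begin{equation}\label{transp}
\dv(kB_j^0)=a_j^0k\quad\text{in }G\qquad(j<n),
\end{equation}
and $\dist(c^0,\cK)<\eps$ on a neighborhood of $X$ in $\overline G$. Joining $c^0$ to $\Pi_x0$ with a cut-off function, we obtain a continuous $c^1$ with $\dist(c^1,\cK)<\eps$ on $\overline G$ and $c^1=c^0$ on a smaller neighborhood $X'$ of $X$. Choose a smooth function $u$ with $u=0$ on $X$ and $u=1$ on $\overline G\setminus X'$. Thus $u(c^0-c^1)=c^0-c^1$.

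Let $\sigma>0$ and $L_i=\Delta$. For $j<n$, define
\begin{gather*}
(a_{nj},B_{nj})=c^1_j+\frac\sigma\kappa\,(\lambda_1u+\Delta u,\ 2\nabla u),\qquad
(a_{jj},B_{jj})=\frac\kappa\sigma\,(c^0_j-c^1_j),\\
(a_{nn},B_{nn})=\frac1\kappa\,(\lambda_1\kappa+\Delta\kappa,\ 2\nabla\kappa),
\end{gather*}
and let all other lower-order coefficients vanish. For small $\sigma$, this system is $\eps$-close to $\cK$. Put $h_j=\sigma\phi u$ for $j<n$, and $h_n=k$. Every smooth function $w$ satisfies
\[
\Delta(\phi w)+\phi\,(\lambda_1w+\Delta w)-2\dv(\phi\nabla w)=0 .
\]
With $w=\kappa$, this is $(\cA^*h)_n=0$. With $w=\sigma u$, it gives
\[
(\cA^*h)_j=a_j^0k-\dv(kB_j^0)=0\qquad(j<n),
\]
by \eqref{transp}. So $(h,0)$ is a nonzero stationary solution of \eqref{adj}, and $h_j=0$ in $G_0$ for $j<n$. Take $Y_0=h$ and $\xi=0$. By \eqref{dual}, every control gives $\E\langle Y(T),h\rangle=\|h\|^2$. Hence $\|Y(T)\|_{\cH_T}\geq\|h\|>0$, which proves (b).
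\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $D=G_0$ and $\cK=\{(a,B)\}$. By Theorem \ref{thm2}, (i) is equivalent to $\fr(\cK)>0$.

Assume (ii). Then $B\cdot\nabla d\geq b_0>0$ in an inner collar of $\partial U$. The function $\rho$ of Remark \ref{rmkex}(b) satisfies $a\rho+B\cdot\nabla\rho\geq(\min_{\overline U}a)\rho+b_0|\nabla\rho|$. Hence $\fr(\cK)>0$.

Conversely, let $\rho\in C_c^2(G_0)\setminus\{0\}$ satisfy \eqref{Peps}. At a negative minimum we would have $a\rho+B\cdot\nabla\rho<0$, so $\rho\geq0$. For $\sigma>0$, the function $u_\sigma=\rho/(\rho+\sigma)$ satisfies
\[
B\cdot\nabla u_\sigma\geq\eps|\nabla u_\sigma|-R_\sigma,\qquad R_\sigma=\frac{a\,\sigma\rho}{(\rho+\sigma)^2}.
\]
As $\sigma\to0$, we have $u_\sigma\to\chi_{\{\rho>0\}}$ and $R_\sigma\to0$, pointwise and boundedly. Choose $\delta<\dist(\supp\rho,\partial G_0)$ so small that $|B(x)-B(x')|\leq\eps/2$ for $|x-x'|\leq\delta$. Convolution gives
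\[
B\cdot\nabla(m_\delta*u_\sigma)\geq\frac\eps2\,|\nabla(m_\delta*u_\sigma)|-m_\delta*R_\sigma .
\]
In the limit, the nonzero function $u=m_\delta*\chi_{\{\rho>0\}}\in C_c^\infty(G_0)$ satisfies $B\cdot\nabla u\geq\frac\eps2|\nabla u|$. By Sard's theorem, $u$ has a regular value $\ell\in(0,\max u)$. The set $U=\{u>\ell\}$ is a trapping region.
\end{proof}

\subsection{Semilinear Systems}

\begin{proof}[Proof of Theorem \ref{thm3}]
We may assume that $T\leq1$, since the state can be kept at zero with zero controls. We may also assume that $S=0$. Indeed, if $(f,g)$ is a control for that case, with solution $Y$, then $(f,g-S(Y))$ produces the same solution of \eqref{nl}. The energy estimate bounds $S(Y)$ in terms of the data.

By \eqref{cost}, there is a function $K(\ell)=e^{C(1+1/\ell)}$ that bounds the null control cost, on every interval of length $\ell$, of all linear systems that satisfy \eqref{P} with the given $\rho$ and have coefficients bounded by the Lipschitz constant of $F$.

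\smallskip
\noindent\textbf{Step 1. Approximate steering at the linear cost.}
Fix $s<t$, $X\in\cH_s\setminus\{0\}$ and $\eps>0$. Put $K'=K(t-s)\|X\|_{\cH_s}$. Let $\Psi(X,u)\in\cH_t$ be the state at time $t$ that starts from $X$ at time $s$ under the control $u\in\mathcal U(s,t)$. The map $\Psi$ is Lipschitz. We claim that
\begin{equation}\label{claim}
\text{there is }u\text{ with }\|u\|_{\mathcal U(s,t)}\leq K'\text{ and }\|\Psi(X,u)\|_{\cH_t}\leq\eps .
\end{equation}

Suppose first that $F$ is of class $C^1$ in its last argument $p$. The set
\[
\mathcal S=\big\{(\sigma,u)\in[0,1]\times\mathcal U(s,t):\ \|u\|\leq K'\sigma,\ \ \|\Psi(\sigma X,u)\|\leq\eps\sigma\big\}
\]
contains $(0,0)$. It is complete for the metric $d=\max\{|\sigma-\sigma'|,\|u-u'\|/K'\}$. Ekeland's variational principle \cite{Ek74}, applied to the function $-\sigma$, gives $(\sigma_*,u_*)\in\mathcal S$ such that
\begin{equation}\label{ek}
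\sigma-\sigma_*\leq\tfrac12\,d\big((\sigma,u),(\sigma_*,u_*)\big)\qquad\text{for all }(\sigma,u)\in\mathcal S .
\end{equation}
Assume that $\sigma_*<1$, and let $Y$ be the solution with data $(\sigma_*X,u_*)$. The linearized system has the bounded adapted coefficients $\mathcal M=\partial_pF(\cJ Y)$. By \eqref{Pnl}, it satisfies \eqref{P}. So there is a control $v$ with $\|v\|\leq K'$ for which its solution $P$ goes from $P(s)=X$ to $P(t)=0$.

Let $Y^\delta$ be the solution of \eqref{nl} with data $((\sigma_*+\delta)X,u_*+\delta v)$. Then $Y^\delta\to Y$ in $L^2_{\mathcal F}(s,t;H^1_0)$ as $\delta\to0$. Therefore the coefficients
\[
\mathcal M^\delta=\int_0^1\partial_pF\big(\cJ Y+r\cJ(Y^\delta-Y)\big)\,dr
\]
converge to $\mathcal M$ in measure, and they are uniformly bounded. The process $\delta^{-1}(Y^\delta-Y)-P$ solves the linear system with coefficients $\mathcal M^\delta$, zero initial state, zero control, and source $(\mathcal M^\delta-\mathcal M)\cJ P$. This source tends to zero in $L^2$ by dominated convergence. Since $P(t)=0$, we get
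\[
\|Y^\delta(t)\|_{\cH_t}\leq\eps\sigma_*+o(\delta).
\]
Hence $(\sigma_*+\delta,u_*+\delta v)\in\mathcal S$ for small $\delta>0$. Its distance to $(\sigma_*,u_*)$ is $\delta$, which contradicts \eqref{ek}. So $\sigma_*=1$, and \eqref{claim} holds.

For a general Lipschitz $F$, mollify in $p$ at scale $\delta$ and subtract the value at $p=0$. The resulting map $F^\delta$ is smooth in $p$, has the same Lipschitz bound, satisfies \eqref{Pnl}, and obeys $|F^\delta-F|\leq C\delta$. Under a common control, the states at time $t$ for $F$ and $F^\delta$ differ by at most $C\delta$ in $\cH_t$. Applying \eqref{claim} to $F^\delta$, with $\eps/2$ and with $\delta$ small, proves it for $F$.

\smallskip
\noindent\textbf{Step 2. Iteration.}
Let $Y_0\neq0$, $t_j=T(1-2^{-j})$ and $K_j=K(t_{j+1}-t_j)$. Apply \eqref{claim} successively on the intervals $(t_j,t_{j+1})$, and use the zero control if the state is already zero. At each stage, choose $\eps$ so small that
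\[
K_{j+1}\|Y(t_{j+1})\|_{\cH_{t_{j+1}}}\leq2^{-j-1}K_0\|Y_0\|_{\cH_0}.
\]
The control on $(t_j,t_{j+1})$ then has norm at most $2^{-j}K_0\|Y_0\|_{\cH_0}$. The concatenated control belongs to $\mathcal U(0,T)$ and has norm at most $2K_0\|Y_0\|_{\cH_0}$. Its solution is continuous in mean square on $[0,T]$, and $Y(t_j)\to0$. Therefore $Y(T)=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{survey}
F. Ammar-Khodja, A. Benabdallah, M. Gonz\'alez-Burgos, and L. de Teresa.
Recent results on the controllability of linear coupled parabolic problems: a survey.
{\em Math. Control Relat. Fields}, \textbf{1} (2011), 267--306.

\bibitem{BBEM}
M. Baroun, S. Boulite, A. Elgrou, and L. Maniar.
Null controllability for stochastic parabolic equations coupled by first and zero order terms.
{\em Appl. Math. Optim.}, \textbf{91} (2025), 31.

\bibitem{BCGT}
A. Benabdallah, M. Cristofol, P. Gaitan, and L. de Teresa.
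Controllability to trajectories for some parabolic systems of three and two equations by one control force.
{\em Math. Control Relat. Fields}, \textbf{4} (2014), 17--44.

\bibitem{DiL}
R. J. DiPerna and P.-L. Lions.
Ordinary differential equations, transport theory and Sobolev spaces.
{\em Invent. Math.}, \textbf{98} (1989), 511--547.

\bibitem{Du}
M. Duprez.
Controllability of a $2\times2$ parabolic system by one force with space-dependent coupling term of order one.
{\em ESAIM Control Optim. Calc. Var.}, \textbf{23} (2017), 1473--1498.

\bibitem{DL16}
M. Duprez and P. Lissy.
Indirect controllability of some linear parabolic systems of $m$ equations with $m-1$ controls involving coupling terms of zero or first order.
{\em J. Math. Pures Appl.}, \textbf{106} (2016), 905--934.

\bibitem{DL18}
M. Duprez and P. Lissy.
Positive and negative results on the internal controllability of parabolic equations coupled by zero- and first-order terms.
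{\em J. Evol. Equ.}, \textbf{18} (2018), 659--680; arXiv:1701.05318.

\bibitem{Ek74}
I. Ekeland.
On the variational principle.
{\em J. Math. Anal. Appl.}, \textbf{47} (1974), 324--353.

\bibitem{Ek11}
I. Ekeland.
An inverse function theorem in Fr\'echet spaces.
{\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, \textbf{28} (2011), 91--105.

\bibitem{EGR}
A. Elgrou, F. Gregorio, and A. Rhandi.
Controllability of forward stochastic reaction--convection--diffusion systems with cascade structure.
arXiv:2412.18050.

\bibitem{GT}
M. Gonz\'alez-Burgos and L. de Teresa.
Controllability results for cascade systems of $m$ coupled parabolic PDEs by one control force.
{\em Port. Math.}, \textbf{67} (2010), 91--113.

\bibitem{Gu}
S. Guerrero.
Null controllability of some systems of two parabolic equations with one control force.
{\em SIAM J. Control Optim.}, \textbf{46} (2007), 379--394.

\bibitem{HLP}
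V. Hern\'andez-Santamar\'ia, K. Le Balc'h, and L. Peralta.
Global null-controllability for stochastic semilinear parabolic equations.
{\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, \textbf{40} (2023), 1415--1455.

\bibitem{HL}
F. Huang and Z. Liu.
A counterexample to single-control null controllability of stochastic heat equations.
arXiv:2611.34337.

\bibitem{IY}
O. Yu. Imanuvilov and M. Yamamoto.
Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations.
{\em Publ. Res. Inst. Math. Sci.}, \textbf{39} (2003), 227--274.

\bibitem{LW}
Q. L\"u and Y. Wang.
Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations.
arXiv:2611.35354.

\bibitem{LZ}
Q. L\"u and X. Zhang.
{\em Mathematical Control Theory for Stochastic Partial Differential Equations}.
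Springer, Cham, 2021.

\bibitem{Mi}
L. Miller.
A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups.
{\em Discrete Contin. Dyn. Syst. Ser. B}, \textbf{14} (2010), 1465--1485.

\bibitem{Ol14}
G. Olive.
Boundary approximate controllability of some linear parabolic systems.
{\em Evol. Equ. Control Theory}, \textbf{3} (2014), 167--189.

\bibitem{Ol26}
G. Olive.
Compactness-uniqueness method for null controllability.
arXiv:2611.14790.

\bibitem{PW}
K. D. Phung and G. Wang.
An observability estimate for parabolic equations from a measurable set in time and its applications.
{\em J. Eur. Math. Soc.}, \textbf{15} (2013), 681--703.

\bibitem{Su}
D. Sullivan.
Cycles for the dynamical study of foliated manifolds and complex manifolds.
{\em Invent. Math.}, \textbf{36} (1976), 225--255.

\bibitem{TZ}
S. Tang and X. Zhang.
Null controllability for forward and backward stochastic parabolic equations.
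{\em SIAM J. Control Optim.}, \textbf{48} (2009), 2191--2216.

\bibitem{ZXL}
L. Zhang, F. Xu, and B. Liu.
New global Carleman estimates and null controllability for forward/backward semi-linear parabolic SPDEs.
arXiv:2401.13455.

\end{thebibliography}
\end{document}
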